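\documentclass[10pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\begin{document}
\title{Stationarity, Sharp Local Error Bounds and Relaxation Rates for Truss Design with Vanishing Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimum weight design of a truss under stress constraints, the problem for which mathematical programs with vanishing constraints (MPVC) were introduced. No constraint qualification is assumed. At a feasible point whose stiffness matrix has a kernel of dimension $d$, we prove a local error bound with exponent $1/(d+1)$. For one load case, the exponent $1/2$ is valid for every $d$. We deduce that the $\varepsilon$-relaxation of Cheng and Guo underestimates the optimal weight by $O(\varepsilon^{1/(d+2)})$, and we find the worst-case rate of every monotone stress relaxation. A family of trusses with two load cases shows that the exponents are optimal for each $d$. Every local minimizer is shown to be enhanced M-stationary, although even the MPVC-Guignard condition can fail. For almost all stress limits, every local minimizer is a KKT point and the $\varepsilon$-relaxation has error $O(\varepsilon)$.
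\end{abstract}

\section{Introduction}

This paper is concerned with problems of the form
\begin{equation}\label{mpvc}
\begin{aligned}
\min~ & f(x)\\
\text{s.t. } & h(x)=0,\\
& H_\nu(x)\geqslant 0,\quad G_\nu(x)H_\nu(x)\leqslant 0\quad\forall~\nu=1,\dots,q,
\end{aligned}
\end{equation}
with smooth data. Achtziger and Kanzow \cite{AK} named them \emph{mathematical programs with vanishing constraints} (MPVC), since the requirement $G_\nu(x)\leqslant0$ is in force only where $H_\nu(x)>0$.

The theory of these problems rests on constraint qualifications. M-stationarity was obtained under the MPVC-Guignard condition in \cite{HK}, and exact penalization under a Mangasarian--Fromovitz type condition in \cite{HKO}. Estimates for a relaxation method were given in \cite{IS} under regularity and second-order assumptions. Khare and Nath \cite{KN} introduced \emph{MPVC-generalized quasinormality} and derived from it enhanced M-stationarity and a Lipschitzian local error bound. Directional refinements are in \cite{BCH}, and recent conditions for strong stationarity are in \cite{NHPK}.

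The application behind this theory is the \emph{truss design problem}
\begin{equation}\label{truss}
\begin{aligned}
\min_{a,U}~ & c^Ta\\
\text{s.t. } & K(a)U=F,\\
& a_i\geqslant0,\quad a_i\,(\pm b_i^Tu_l-\sigma_i^\pm)\leqslant0\quad\forall~i=1,\dots,m,~l=1,\dots,L,
\end{aligned}
\end{equation}
where $K(a)=\sum_i a_ib_ib_i^T$ is the stiffness matrix. The columns of $F\in\R^{N\times L}$ are the load cases, and the columns $u_l$ of $U$ are the displacements. The stress of bar $i$ in load case $l$ is $b_i^Tu_l$, and $\sigma_i^\pm>0$ are its limits in tension and compression. The variable $a_i$, which we call the area, is the volume of the bar divided by its Young's modulus, and $c_i>0$ is the density times that modulus. We assume that the $b_i$ span $\R^N$, and we write $\C$ for the feasible set. Problem \eqref{truss} and its singular optima have been studied since \cite{SG}, see also \cite{Kirsch}.

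The usual constraint qualifications can fail for \eqref{truss}, see \cite{RAS}. One reason is that an optimal truss often leaves nodes unused, so that $K(a)$ is singular. A standard remedy is the $\varepsilon$-\emph{relaxation} of Cheng and Guo \cite{CG}, which allows the products in \eqref{truss} to be positive of order $\varepsilon$. Its convergence is treated in \cite{CG,Pet} and its trajectories in \cite{SS1}. Optimality conditions for related singular problems are studied in \cite{EP}. To our knowledge, no rate for the $\varepsilon$-relaxation has been established without regularity assumptions, apart from what follows from general error bounds for polynomial systems. Those have exponents that are exponentially small in the number of variables \cite{LMP}.

We ask what is true of stationarity and error bounds, the two subjects of \cite{KN}, for an arbitrary truss. The answer is governed by the number
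\[
d=\dim\ker K(a^*)
\]
of independent mechanisms of the design $a^*$. Our main result is a local error bound with exponent $1/(d+1)$ at every feasible point (Theorem \ref{eb}). It yields
\begin{equation}\label{rate}
0\leqslant V-V_\varepsilon\leqslant C\varepsilon^{1/(d+2)}
\end{equation}
for the optimal values $V$ of \eqref{truss} and $V_\varepsilon$ of its $\varepsilon$-relaxation, with $d$ maximized over the optimal designs (Theorem \ref{relax}). For every $d$, both exponents are attained by one truss with two load cases (Theorem \ref{example}). Thus no H\"older rate is valid for all trusses. With a single load case, in contrast, the error bound always holds with exponent $1/2$.

We also show that every local minimizer is enhanced M-stationary (Theorem \ref{mstat}). This does not follow from the results cited above, since our examples violate even the MPVC-Guignard condition. For almost all stress limits, every local minimizer is a KKT point (Theorem \ref{generic}) and \eqref{rate} improves to $O(\varepsilon)$.

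Section 2 contains definitions and two lemmas. Section 3 treats stationarity, Section 4 the local error bound, and Section 5 relaxation methods. The examples are constructed in Section 6, and Section 7 lists some questions left open.

\section{Preliminaries}

Problem \eqref{truss} is the MPVC \eqref{mpvc} with $x=(a,U)$, $f(x)=c^Ta$, $h(x)=K(a)U-F$ and, for $\nu=(i,l,\pm)$,
\[
H_\nu(x)=a_i,\qquad G_\nu(x)=\pm b_i^Tu_l-\sigma_i^\pm .
\]
At $x^*\in\C$ we use the index sets $I_{+0},I_{+-},I_{0+},I_{00},I_{0-}$. The first subscript is the sign of $H_\nu(x^*)$ and the second is the sign of $G_\nu(x^*)$. The following notions are taken from \cite{AK,HK,KN}.

\begin{Definition}
\textbf{Stationary conditions:} A point $x^*\in\C$ is \emph{M-stationary} if
\begin{equation}\label{stat}
\nabla f(x^*)+\sum_j\mu_j\nabla h_j(x^*)+\sum_\nu\eta^G_\nu\nabla G_\nu(x^*)-\sum_\nu\eta^H_\nu\nabla H_\nu(x^*)=0
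\end{equation}
for multipliers such that
\begin{gather*}
\eta^G\geqslant0,\qquad \eta^G_\nu=0\ \text{ off } I_{+0}\cup I_{00},\qquad \eta^G_\nu\eta^H_\nu=0\ \text{ on } I_{00},\\
\eta^H_\nu=0\ \text{ on } I_{+0}\cup I_{+-},\qquad \eta^H_\nu\geqslant0\ \text{ on } I_{0-}.
\end{gather*}
It is \emph{S-stationary} if, in addition, $\eta^G_\nu=0$ and $\eta_\nu^H\geqslant0$ on $I_{00}$. It is \emph{enhanced M-stationary} if there are M-stationarity multipliers and a sequence tending to $x^*$ along which each of $\mu_jh_j$, $\eta_\nu^GG_\nu$, $-\eta^H_\nu H_\nu$ is positive whenever its multiplier is nonzero.
\end{Definition}

S-stationarity is equivalent to the KKT conditions of \eqref{mpvc}, see \cite{AK}.

\begin{Definition}
\textbf{Constraint qualifications:} \emph{MPVC-generalized quasinormality} holds at $x^*$ if no nonzero multiplier satisfies the conditions of enhanced M-stationarity with $\nabla f(x^*)$ omitted from \eqref{stat}. The \emph{MPVC-Guignard condition} holds if the tangent cone to $\C$ at $x^*$ has the same polar as the \emph{MPVC-linearized cone}. The latter consists of all $y$ such that, with gradients taken at $x^*$,
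\begin{gather*}
\nabla h_j^Ty=0~~\forall j,\qquad \nabla G_\nu^Ty\leqslant0\ \text{ on } I_{+0},\qquad (\nabla G_\nu^Ty)(\nabla H_\nu^Ty)\leqslant0\ \text{ on } I_{00},\\
\nabla H_\nu^Ty=0\ \text{ on } I_{0+},\qquad \nabla H_\nu^Ty\geqslant0\ \text{ on } I_{00}\cup I_{0-}.
\end{gather*}
\end{Definition}

We write $\|\cdot\|$ for the Euclidean norm, and $a^+,a^-$ for the positive and negative parts of $a$. The \emph{overstress} of bar $i$ is
\[
s_i(U)=\max_l\max\{0,\ b_i^Tu_l-\sigma_i^+,\ -b_i^Tu_l-\sigma_i^-\}.
\]
We measure infeasibility by
\[
r_1(x)=\|h(x)\|+\|a^-\|+\sum_i\min\{a_i^+,s_i(U)\},\qquad
r_2(x)=\|h(x)\|+\|a^-\|+\sum_ia_i^+s_i(U).
\]
On bounded sets and up to constant factors, $r_1$ is the residual of \cite{HKO,KN}, and $r_2$ is the classical $l_1$ penalty term of \eqref{truss}. MPVC-generalized quasinormality implies $\dist_\C(x)\leqslant Cr_1(x)$ near $x^*$, see \cite[Theorem 5.2]{KN} and \cite{BCH}.

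Let $B$ be the matrix with columns $b_i$, and let $R_S=\operatorname{span}\{b_i\,|\,i\in S\}$. For $a\geqslant0$, the range of $K(a)$ is $R_{\supp a}$, and $K(a)$ is invertible on this subspace. For a reference point $x^*=(a^*,U^*)\in\C$ we put $S^*=\supp a^*$. Note that \emph{the columns of $F$ lie in $R_{S^*}$}. Unless stated otherwise, constants in $O(\cdot)$ depend only on the data and on $x^*$.

Part (iii) of the next lemma is the bound on scaled projections due to Dikin, Stewart and Todd, see \cite{Stewart,Todd}. We include the known sign argument for it, because we also need part (ii). Call $p\in\R^m$ \emph{reduced} if there is no $z\neq0$ with $Bz=0$ and $z_ip_i>0$ for all $i\in\supp z$.

\begin{Lemma}\label{dikin}
There is a constant $\chi$, depending only on $B$, such that

{\rm (i)} $\|w\|^2\leqslant\chi^2\sum_{i\in S}(b_i^Tw)^2$ for every $S$ and every $w\in R_S$;

{\rm (ii)} $\|p\|\leqslant\chi\|Bp\|$ for every reduced $p$;

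{\rm (iii)} $a_i|b_i^Tw|\leqslant\chi\|K(a)w\|$ for all $a\geqslant0$, $w\in\R^N$ and $i$.
\end{Lemma}

\begin{proof}
The sum in (i) is positive definite on $R_S$, and there are finitely many $S$.

For (ii), the cone $\{z\,|\,z_ip_i>0\ \forall i\in\supp z\}$ is closed, contains $p$, and meets $\ker B$ only at $0$. Hence $\|Bz\|/\|z\|$ has a positive lower bound on its nonzero elements. The cone depends only on the signs of $p$, so finitely many cones occur.

For (iii), let $p_i=a_ib_i^Tw$, so that $Bp=K(a)w$. If $p$ were not reduced, the corresponding $z$ would give $0=w^TBz=\sum_iz_ib_i^Tw>0$. So (ii) applies.
\end{proof}

The second lemma is the classical scaling of a design. Let $\sigma_{\min}$ be the smallest stress limit.

\begin{Lemma}\label{scale}
Suppose that $a\geqslant0$, $K(a)U=F$ and $s_i(U)\leqslant\delta$ for all $i\in\supp a$. Then $(\lambda a,U/\lambda)\in\C$ for $\lambda=1+\delta/\sigma_{\min}$.
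\end{Lemma}

\begin{proof}
We have $K(\lambda a)(U/\lambda)=F$ and $\sigma_i^\pm+\delta\leqslant\lambda\sigma_i^\pm$.
\end{proof}

Taking $a=(1,\dots,1)$ shows that $\C\neq\emptyset$. Projecting the columns of $U$ onto $R_{\supp a}$ preserves feasibility and, by Lemma \ref{dikin}(i), makes $U$ uniformly bounded. Since $c>0$ and $\C$ is closed, \eqref{truss} has a global minimizer.

\section{Stationary Conditions without Constraint Qualifications}

A linearized feasible direction of \eqref{truss} need not be tangent to $\C$. The next proof shows that, for suitable directions, the part that the objective sees can nevertheless be realized.

\begin{Theorem}\label{mstat}
\textbf{Enhanced M-stationary conditions:} Every local minimizer $x^*$ of \eqref{truss} is enhanced M-stationary, with $\eta^G_\nu=0$ on $I_{00}$.
\end{Theorem}

\begin{proof}
Let $J$ be the set of bars $i\notin S^*$ all of whose stresses at $U^*$ are strictly within the limits. Let $Z$ be the set of the other bars outside $S^*$. Fix a direction $(\alpha,W)$ with
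\begin{equation}\label{cone}
\begin{gathered}
K(\alpha)U^*+K(a^*)W=0,\qquad \alpha_i\geqslant0~~(i\in J),\qquad\alpha_i=0~~(i\in Z),\\
\pm b_i^Tw_l\leqslant0\quad((i,l,\pm)\in I_{+0}).
\end{gathered}
\end{equation}
We claim that $c^T\alpha\geqslant0$. Here constants may depend on the direction.

For small $t>0$, the vector $a(t)=a^*+t\alpha$ is nonnegative and has support $S=S^*\cup\supp\alpha$. The columns of $K(\alpha)W$ lie in $R_S$. Hence there is $Y(t)$, with columns in $R_S$, such that
\[
K(a(t))Y(t)=-tK(\alpha)W.
\]
Lemma \ref{dikin}(iii) gives $a_i(t)\|b_i^TY(t)\|=O(t)$. Thus $b_i^TY(t)$ is $O(t)$ for $i\in S^*$ and $O(1)$ for $i\in S$. By Lemma \ref{dikin}(i), $Y(t)$ is bounded.

Put $U(t)=U^*+tW+tY(t)$. Then $U(t)\to U^*$ and $K(a(t))U(t)=F$. For small $t$, the bars in $J$ have no overstress, and those in $S^*$ have overstress $O(t^2)$. Lemma \ref{scale} gives feasible points tending to $x^*$ with weight $c^Ta^*+tc^T\alpha+O(t^2)$. This proves the claim.

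Farkas' lemma, applied to \eqref{cone}, now gives $\mu$, numbers $\eta^G_\nu\geqslant0$ for $\nu\in I_{+0}$, and numbers $\eta_i$ for $i\in J\cup Z$ that are nonnegative on $J$. Assign each $\eta_i$ as $\eta_\nu^H$ to one index $\nu$ of bar $i$, chosen in $I_{00}\cup I_{0+}$ if $i\in Z$. Set all other multipliers to zero. This is M-stationarity with $\eta^G_\nu=0$ on $I_{00}$.

Among such multipliers choose one with minimal support. The gradients in its support are linearly independent. Otherwise we could move along a linear dependence until a first component vanishes, without reversing any sign. The corresponding functions all vanish at $x^*$. By independence, there is a direction $y$ in which their derivatives have the required strict signs. The points $x^*+ty$ with $t\downarrow0$ provide the sequence.
\end{proof}

We shall see in Section 6 that S-stationarity can fail. This happens only for exceptional stress limits $\sigma=(\sigma_i^\pm)$.

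\begin{Theorem}\label{generic}
\textbf{S-stationary conditions:} Fix $B$, $F$ and $c$. There is a Lebesgue null set $\mathcal N\subset(0,\infty)^{2m}$ with the following property. If $\sigma\notin\mathcal N$, then every local minimizer $x^*$ of \eqref{truss} is an unconstrained local minimizer of $c^Ta+\kappa r_2(x)$ for some $\kappa>0$. In particular, $x^*$ is S-stationary.
\end{Theorem}

\begin{proof}
Step I. For a closed box $Q$ in $x$-space with rational vertices, let $V_Q(\sigma)$ be the infimum of the weight over the feasible points in $Q$. This function is semialgebraic. By analytic cell decomposition \cite{BCR}, near each $\sigma$ outside a null set it is either real analytic or identically $+\infty$. Let $\mathcal N$ be the union of these countably many null sets.

Let $\sigma\notin\mathcal N$, and choose $Q$ with $x^*\in\operatorname{int}Q$ and $V_Q(\sigma)=c^Ta^*$. Lowering the limits of bars outside $S^*$ shrinks the feasible set but keeps $x^*$ in it. So, as a function of these limits alone, $V_Q$ is constant on an orthant with vertex $\sigma$, locally. By analyticity it is constant near $\sigma$. Hence there is $\vartheta>0$ such that
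\begin{equation}\label{free}
V_Q(\sigma')=c^Ta^*,
\end{equation}
where $\sigma'$ is obtained by \emph{raising} the limits of all bars outside $S^*$ by $\vartheta$.

Step II. Let $\Lambda>1$ be a number to be fixed; the constants below do not depend on it. Let $x=(a,U)$ be close to $x^*$, with $\varepsilon=r_2(x)>0$. One of the intervals $[\Lambda^j\varepsilon,\Lambda^{j+1}\varepsilon)$, $j=0,\dots,m$, contains no $a_i$. Call its left endpoint $\tau$. Obtain $a'$ from $a$ by setting all entries below $\tau$ to zero, and let $S=\supp a'$. Then $a'-a=O(\tau)$ and $h(a',U)=O(\tau)$. Also $a_i\geqslant\Lambda\tau$ on $S$, and $S\supset S^*$ if $x$ is close enough to $x^*$.

Choose $W$ with columns in $R_S$ such that $K(a')(U+W)=F$. By Lemma \ref{dikin}(iii) and the definition of $r_2$,
\[
a_i\|b_i^TW\|=O(\tau),\qquad a_is_i(U+W)=O(\tau)\qquad\forall~i\in S.
\]
Thus $W=O(1/\Lambda)$ by Lemma \ref{dikin}(i). The overstress is $O(1/\Lambda)$ on $S$ and $O(\tau)$ on $S^*$.

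Fix $\Lambda$ so large that the overstress on $S$ is at most $\vartheta$, and $\|W\|$ is less than half the distance from $x^*$ to the boundary of $Q$. With respect to $\sigma'$, all bars in $S$ now have overstress $O(\tau)$. For $x$ close enough to $x^*$, Lemma \ref{scale} gives a point of $Q$ that is feasible for $\sigma'$ and has weight $c^Ta+O(\tau)$. Since $\tau\leqslant\Lambda^m\varepsilon$, \eqref{free} yields $c^Ta^*\leqslant c^Ta+\kappa r_2(x)$.

So the $l_1$ penalty is exact at $x^*$. Fermat's rule for this penalty function gives the KKT conditions.
\end{proof}

\begin{Remark}
Generic stress limits do not restore quasinormality. An unloaded node with one degree of freedom, joined only to a support by one bar, contributes the equation $a_1u=0$. At a minimizer with $a_1=u=0$, the Lipschitzian error bound fails for every $\sigma$.
\end{Remark}

\section{Local Error Bound}

We now prove the main estimate. To repair an almost feasible design, one deletes thin bars and restores equilibrium. This can move the nodes held by slightly thicker bars a long way. We therefore place the threshold for deletion where the rank of the remaining structure does not change.

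\begin{Theorem}\label{eb}
\textbf{Local error bound:} Let $x^*=(a^*,U^*)\in\C$ and $d=\dim\ker K(a^*)$. Put
\[
k=d\quad\text{if } L\geqslant2,\qquad k=\min\{d,1\}\quad\text{if } L=1.
\]
Then there is $C>0$ such that, for all $x=(a,U)$ near $x^*$,
\begin{equation}\label{main}
\dist_\C(x)\leqslant C\Big[\big(\|h(x)\|+\|a^-\|\big)^{\frac1{k+1}}+\max_i\min\big\{(a_i^+)^{\frac1{k+1}},\,s_i(U)\big\}\Big].
\end{equation}
\end{Theorem}

\begin{proof}
Step I. Let $\delta$ be the quantity in square brackets. It tends to zero as $x\to x^*$, and it vanishes only on $\C$. Fix $\underline a\in(0,1)$ with $\underline a<a_i^*$ for all $i\in S^*$. We may assume that $0<\delta<\underline a$ and that $a_i\geqslant\underline a$ on $S^*$.

Set to zero every $a_i\leqslant\delta^{k+1}$. This moves $x$ by $O(\delta^{k+1})$. Keeping $\delta$ fixed and calling the new point $(a,U)$ again, we have
\[
a\geqslant0,\qquad h(a,U)=O(\delta^{k+1}),\qquad s_i(U)\leqslant\delta\quad\forall~i\in\supp a.
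\]
It suffices to find $(a',U')$ with
\begin{equation}\label{goal}
a'\geqslant0,\quad\supp a'\subset\supp a,\quad K(a')U'=F,\quad(a',U')-(a,U)=O(\delta).
\end{equation}
Indeed, the overstress on $\supp a'$ is then $O(\delta)$, and Lemma \ref{scale} gives a feasible point within $O(\delta)$.

Step II. Suppose that $k=d$. Define
\[
S_j=\{i\,|\,a_i\geqslant\underline a\,\delta^j\},\qquad j=0,\dots,d+1.
\]
The subspaces $R_{S_j}$ increase with $j$. They contain $R_{S^*}$, which has codimension $d$. Hence $R_{S_j}=R_{S_{j+1}}$ for some $j\leqslant d$.

Let $a'_i=a_i$ on $S_{j+1}$ and $a_i'=0$ elsewhere. Then $a'-a=O(\delta^{j+1})$. The matrix $F-K(a')U$ is $O(\delta^{j+1})$, and its columns lie in $R_{S_{j+1}}=R_{S_j}$. Choose $W$ with columns in this subspace such that $K(a')W=F-K(a')U$. For each column $w$ of $W$, Lemma \ref{dikin}(i) gives
\[
\|w\|\,\|K(a')w\|\geqslant w^TK(a')w\geqslant\underline a\,\delta^j\sum_{i\in S_j}(b_i^Tw)^2\geqslant\underline a\,\chi^{-2}\delta^j\|w\|^2 .
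\]
Therefore $W=O(\delta)$, and $U'=U+W$ satisfies \eqref{goal}.

Step III. It remains to treat $L=1$, $k=1$. Write $U=u$ and $e_i=b_i^Tu$, and put
\[
S=\{i\,|\,a_i\geqslant\delta\},\qquad T=\{i\,|\,0<a_i<\delta,\ |e_i|\geqslant\delta\}.
\]
We shall change the stresses on $S$, change the areas on $T$, and delete all other bars. The latter have $a_i|e_i|\leqslant\delta^2$, so
\[
\rho:=F-\sum_{i\in S\cup T}a_ie_ib_i=O(\delta^2).
\]
Consider the following convex quadratic program for a force correction $p$ supported in $S\cup T$:
\begin{equation}\label{qp}
\min~\sum_{i\in S}\frac{p_i^2}{2a_i}\qquad\text{s.t.}\quad Bp=\rho,\qquad a_i+\frac{p_i}{e_i}\geqslant0\quad\forall~i\in T.
\end{equation}
It is feasible: take $p_i=-a_ie_i$ on $T$ and use $F\in R_{S^*}\subset R_S$. As it is bounded below, it has a solution. Let $p$ be the solution of least norm.

This $p$ is reduced. Otherwise take $z$ as in the definition. For small $t>0$, each component of $p-tz$ lies between $0$ and $p_i$. The inequalities in \eqref{qp} hold at both $0$ and $p_i$, so $p-tz$ is feasible. Its objective value is no larger and its norm is smaller, a contradiction. By Lemma \ref{dikin}(ii), $p=O(\delta^2)$.

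Define $a_i'=a_i$ on $S$, $a_i'=a_i+p_i/e_i$ on $T$, and $a_i'=0$ elsewhere. Then $a'\geqslant0$ and $a'-a=O(\delta)$. Since \eqref{qp} has linear constraints, its KKT conditions hold. They give $w\in\R^N$ with
\[
b_i^Tw=p_i/a_i\quad(i\in S),\qquad b_i^Tw=0\quad(i\in T,\ a_i'>0).
\]
Replace $w$ by its projection onto $R_{\supp a'}$, which preserves these equations. Their right-hand sides are $O(\delta)$, so $w=O(\delta)$ by Lemma \ref{dikin}(i). Finally, $a_i'b_i^T(u+w)=a_ie_i+p_i$ for all $i\in S\cup T$. Hence $K(a')(u+w)=F$, and \eqref{goal} holds.
\end{proof}

\begin{Corollary}\label{holder}
With $x^*$ and $k$ as above, there is $C>0$ such that, near $x^*$,
\[
\dist_\C(x)\leqslant C\,r_1(x)^{1/(k+1)},\qquad\dist_\C(x)\leqslant C\,r_2(x)^{1/(k+2)}.
\]
If $x^*$ is a local minimizer, then it is an unconstrained local minimizer of $c^Ta+\kappa r_1^{1/(k+1)}$ and of $c^Ta+\kappa r_2^{1/(k+2)}$ for all large $\kappa$.
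\end{Corollary}

\begin{proof}
Near $x^*$, the number $y_i=\min\{(a_i^+)^{1/(k+1)},s_i\}$ is at most $1$. Hence $y_i^{k+1}\leqslant\min\{a_i^+,s_i\}$ and $y_i^{k+2}\leqslant a_i^+s_i$, and both bounds follow from \eqref{main}. Near a local minimizer we have $c^Ta\geqslant c^Ta^*-\|c\|\dist_\C(x)$, which gives the last assertion.
\end{proof}

For $d=0$ we recover the Lipschitzian bound of \cite{KN}, with no further hypothesis.

\begin{Remark}
Steps I and II apply to any $K(a)=\sum_ia_iK_i$ with positive semidefinite $K_i$, on taking for $R_S$ the range of $\sum_{i\in S}K_i$. They also apply to any stress constraints $\pi(U)\leqslant\sigma$ with $\pi$ finite and sublinear and $\sigma>0$. So \eqref{main} with $k=d$ covers finite element models of variable thickness sheets with von Mises constraints. Compliance and displacement bounds have the same sublinear form, and may be included by adding their violations inside the square brackets.
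\end{Remark}

\section{Convergence Rates of Relaxation Methods}

Stress relaxations admit larger stresses in thinner bars. We treat them together.

\begin{Definition}
\textbf{Monotone relaxation:} A \emph{profile} is a nonincreasing function $\omega:(0,\infty)\to[0,\infty)$ such that $t(1+\omega(t))$ is nondecreasing. The relaxed problem is \eqref{truss} with the stress constraints replaced by
\[
\pm b_i^Tu_l\leqslant(1+\omega(a_i))\,\sigma_i^\pm\qquad\text{whenever } a_i>0.
\]
Its infimum is denoted by $V(\omega)$. We put
\[
\delta_d(\omega)=\inf\{\delta>0\,|\,\omega(\delta^{d+1})\leqslant\delta\}.
\]
\end{Definition}

The second monotonicity condition says that a thicker bar may carry at least as much force as a thinner one. The $\varepsilon$-relaxation $a_iG_\nu\leqslant\varepsilon\sigma_i^\pm$ has the profile $\omega(t)=\varepsilon/t$. Its value is $V_\varepsilon$, and
\[
\delta_d(\omega)=\varepsilon^{1/(d+2)}.
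\]
A power law of the type proposed by Bruggi \cite{Bruggi} has the profile $\omega(t)=(t^{-\theta}-1)^+$ with $0<\theta<1$. Here $\delta_d(\omega)\sim(d+1)\theta\log(1/\theta)$ as $\theta\to0$.

\begin{Lemma}\label{trunc}
Let $(a,U)$ be feasible for the relaxed problem, and let $\omega(\tau)\leqslant1$. Obtain $\tilde a$ by setting the entries of $a$ below $\tau$ to zero, and $\tilde U$ by projecting the columns of $U$ onto $R_{\supp\tilde a}$. Then, with $C$ depending only on the data of \eqref{truss},
\[
\|\tilde U\|\leqslant C,\qquad\|h(\tilde a,\tilde U)\|\leqslant C\tau,\qquad s_i(\tilde U)\leqslant C\omega(\tilde a_i)\quad\forall~i\in\supp\tilde a.
\]
\end{Lemma}

\begin{proof}
Let $\bar\sigma$ be the largest stress limit. A deleted bar carries a force of at most $\bar\sigma\tau(1+\omega(\tau))\leqslant2\bar\sigma\tau$ in each load case. The projection does not change the stresses of the remaining bars. This proves the last two bounds. Those stresses are at most $2\bar\sigma$ in absolute value, so Lemma \ref{dikin}(i) proves the first.
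\end{proof}

\begin{Theorem}\label{relax}
\textbf{Relaxation rates:} Let $d$ be the largest value of $\dim\ker K(a^*)$ at a global minimizer of \eqref{truss}.

{\rm (i)} There are $C,\bar\delta>0$ such that $0\leqslant V-V(\omega)\leqslant C\delta_d(\omega)$ for every profile with $\delta_d(\omega)\leqslant\bar\delta$. In particular, \eqref{rate} holds for small $\varepsilon$.

{\rm (ii)} If $\sigma\notin\mathcal N$, then $V-V_\varepsilon=O(\varepsilon)$.
\end{Theorem}

\begin{proof}
(i) Clearly $V(\omega)\leqslant V$. Suppose that the upper bound is false. Then there are profiles $\omega_n$, numbers $\delta_n>\delta_d(\omega_n)$ tending to zero, and relaxed feasible points $(a^n,U^n)$ with
\[
c^Ta^n<V-n\delta_n .
\]
By monotonicity, $\omega_n(\delta_n^{d+1})\leqslant\delta_n$. Lemma \ref{trunc} with $\tau=\delta_n^{d+1}$ gives bounded points $\tilde x^n$ of no greater weight. They satisfy $h(\tilde x^n)=O(\delta_n^{d+1})$ and have overstress $O(\delta_n)$ on $\supp\tilde a^n$.

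A subsequence converges to a feasible point of weight at most $V$, which is a global minimizer. At that point Theorem \ref{eb} applies with some $k\leqslant d$, and gives $\dist_\C(\tilde x^n)=O(\delta_n)$. Hence $V\leqslant c^Ta^n+O(\delta_n)$, a contradiction.

(ii) Suppose that there are $\varepsilon_n\to0$ and $\varepsilon_n$-relaxed feasible points with $c^Ta^n<V-n\varepsilon_n$. Lemma \ref{trunc} with $\tau=\varepsilon_n$ gives bounded points with $r_2(\tilde x^n)=O(\varepsilon_n)$. Again a subsequence converges to a global minimizer. Theorem \ref{generic} gives $V\leqslant c^Ta^n+O(\varepsilon_n)$, a contradiction.
\end{proof}

\begin{Remark}
Cheng and Guo also impose $a_i\geqslant\varepsilon^2$. This can only raise the relaxed value. Conversely, take a point feasible for the $(\varepsilon/2)$-relaxation, with $U$ in a fixed bounded set. Add $\varepsilon^2$ to all areas and restore equilibrium. By Lemma \ref{dikin}(iii), the forces change by $O(\varepsilon^2)$, so the new point is feasible for the $\varepsilon$-relaxation when $\varepsilon$ is small. Thus our bounds on $|V-V_\varepsilon|$, including the lower bound in Section 6, hold for that variant too.
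\end{Remark}

\begin{Remark}
For $L=1$, it is known that $V$ is the value of the linear program
\[
\min\{c^Ta\,|\,Bp=F,\ -\sigma_i^-a_i\leqslant p_i\leqslant\sigma_i^+a_i\ \forall i\},
\]
see \cite{SS2}. The forces of an $\varepsilon$-relaxed design are feasible for it with areas $a_i+\varepsilon$. So in this case $V-V_\varepsilon\leqslant\varepsilon\sum_ic_i$ for every $\sigma$.
\end{Remark}

\section{Sharpness of the Exponents}

We construct a truss in which a bar of area $t$ would save weight of order $t$, but would be slightly overstressed. It can be relieved by a bar of area about $t^2$. That bar must be relieved by one of area about $t^3$, and so on. Each step uses one mechanism, and the last bar cannot be relieved.

\begin{Theorem}\label{example}
For every $d\geqslant0$ there is a problem \eqref{truss} with two load cases and $3d+3$ bars that has a unique optimal design $a^*$, with $\dim\ker K(a^*)=d$. Moreover, there is a smooth curve $x(t)=(a(t),U(t))$, starting at a global minimizer $x^*$, such that for small $t>0$:

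{\rm (i)} $c^Ta(t)\leqslant V-t/8$;

{\rm (ii)} $x(t)$ satisfies all constraints except one stress constraint of one bar, whose area is $O(t^{d+1})$ and whose overstress is $O(t)$.
\end{Theorem}

\begin{proof}
Step I (the truss). Each node moves only horizontally. We identify it with the vector in $\R^2$ of its displacements in the two load cases. Components of such a vector are written $y^{(1)},y^{(2)}$, and $|y|$ is the maximum norm. The nodes are $v_0,\dots,v_d$ and $w_1,\dots,w_{d+1}$, and we put $v_{d+1}=w_{d+1}$. Define
\begin{gather*}
D_j=(-1,j),\qquad P_0=(4,-1),\qquad P_j=P_{j-1}+D_j\quad(1\leqslant j\leqslant d+1),\\
Q_j=P_j+D_j\quad(1\leqslant j\leqslant d),\qquad Q_{d+1}=P_{d+1}.
\end{gather*}
The $Q_j$ are nonzero integer vectors, so $|Q_j|\geqslant1$. Put
\[
n=d+2,\qquad\gamma=\frac1{80n},\qquad\bar Q=\max_j|Q_j|,\qquad M=\frac{8\bar Q}\gamma .
\]
The loads are $P_0$ at $v_0$ and $MQ_j$ at $w_j$. The nodes $v_1,\dots,v_d$ are unloaded. The bars are as follows; those named $Z_j$ join a node to a support.
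\[
\begin{array}{l|l|c|c|l}
\text{bar}&\text{stress}&\text{area}&\text{stress interval}&\text{cost }c_i\\\hline
Z_0&v_0&z_0&[-1,\,9/2]&1\\
Z_j,\ 1\leqslant j\leqslant d+1&w_j&z_j&[-|Q_j|,\,|Q_j|]&\gamma\\
A_j,\ 1\leqslant j\leqslant d+1&\Delta_j=v_j-v_{j-1}&\alpha_j&[-1,\,j]&11/20\text{ if }j=1,\text{ else }1/20\\
B_j,\ 1\leqslant j\leqslant d&w_j-v_j&\beta_j&[-2,\,j]&1/20
\end{array}
\]
These data are realized by placing the nodes on a line, in the listed order and to the right of the support, with each Young's modulus equal to the length of the bar.

Let $\varphi_j=\beta_j(w_j-v_j)$ for $j\leqslant d$, and $\varphi_{d+1}=\alpha_{d+1}\Delta_{d+1}$. The equilibrium equations are
\begin{align}
z_0v_0-\alpha_1\Delta_1&=P_0,\label{e0}\\
\alpha_j\Delta_j-\varphi_j-\alpha_{j+1}\Delta_{j+1}&=0&&(1\leqslant j\leqslant d),\label{ev}\\
z_jw_j+\varphi_j&=MQ_j&&(1\leqslant j\leqslant d+1).\label{ew}
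\end{align}
Let $x^*$ be given by $z_0=1$, $z_j=M$ for $j\geqslant1$, $\alpha=0$, $\beta=0$, $v_j=P_j$ and $w_j=Q_j$. It is feasible, and even the absent bars satisfy their stress limits. The kernel of $K(a^*)$ consists of the motions of $v_1,\dots,v_d$, so it has dimension $d$. With
\[
T=\sum_j\alpha_j+\sum_j\beta_j,\qquad E=\sum_{j=1}^{d+1}(z_j-M)+4nT,\qquad g=1-z_0,
\]
the weight of any design satisfies
\begin{equation}\label{weight}
c^Ta-c^Ta^*=-g+\tfrac12\alpha_1+\gamma E .
\end{equation}

Step II ($a^*$ is the only optimal design). Take a feasible point with $c^Ta\leqslant c^Ta^*$. The stress limits give $\sum_j|\varphi_j|\leqslant nT$. By \eqref{ew}, $M|Q_j|\leqslant z_j|Q_j|+|\varphi_j|$, so $z_j-M\geqslant-|\varphi_j|$. Hence $|z_j-M|\leqslant z_j-M+2|\varphi_j|$, and
\begin{equation}\label{E}
E\geqslant nT+\sum_{j=1}^{d+1}\big(|z_j-M|+|\varphi_j|\big).
\end{equation}
By \eqref{weight}, $g\geqslant\alpha_1/2+\gamma E\geqslant0$. If $g=0$, then \eqref{E} gives $a=a^*$. We show that $g>0$ is impossible.

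Since $E\leqslant g/\gamma\leqslant1/\gamma<M$, we have $z_j>0$ and hence $|w_j|\leqslant\bar Q$ for $j\geqslant1$. Equation \eqref{ew} can be written as $M(w_j-Q_j)=(M-z_j)w_j-\varphi_j$. Therefore
\begin{equation}\label{anchor}
|w_j-Q_j|\leqslant\bar QE/M\leqslant g/8 .
\end{equation}
Write $v_j-P_j=(\xi_j,\psi_j)$. Equation \eqref{e0} says that $z_0(\xi_0,\psi_0)=gP_0+\alpha_1\Delta_1$, and we have $|\alpha_1\Delta_1|\leqslant\alpha_1\leqslant2g$. Thus $z_0\xi_0\geqslant2g$ and $z_0\psi_0\leqslant g$. In particular $z_0>0$. With $\bar g=g/z_0\geqslant g$,
\begin{equation}\label{drive}
\xi_0\geqslant2\bar g,\qquad\psi_0\leqslant\bar g .
\end{equation}
The limits of $Z_0$ give $\xi_0\leqslant1/2$ and $\psi_0\geqslant0$. The first implies $\bar g\leqslant1/4$. The second implies $\alpha_1\Delta_1^{(2)}\geqslant g>0$.

Let $p\geqslant1$ be the largest index such that $\alpha_j\Delta_j\neq0$ for all $j\leqslant p$. For these $j$, the limits of $A_j$ give $\xi_j\geqslant\xi_{j-1}$ and $\psi_j\leqslant\psi_{j-1}$. So \eqref{drive} extends to
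\begin{equation}\label{chain}
\xi_j\geqslant2\bar g,\qquad\psi_j\leqslant\bar g\qquad(0\leqslant j\leqslant p).
\end{equation}
If $p=d+1$, this contradicts \eqref{anchor}. Hence $p\leqslant d$, and $A_{p+1}$ carries no force. By \eqref{ev}, $\beta_p>0$ and $w_p-v_p=\lambda\Delta_p$, where $\lambda=\alpha_p/\beta_p>0$. Put
\[
Y=w_p-v_{p-1}=(1+\lambda)\Delta_p=(1+\lambda^{-1})(w_p-v_p).
\]
The limits of $A_p$ and $B_p$ give
\[
-Y^{(1)}\leqslant1+\lambda,\qquad Y^{(2)}\leqslant p(1+\lambda^{-1}).
\]
On the other hand, $Y=2D_p+(w_p-Q_p)-(\xi_{p-1},\psi_{p-1})$. By \eqref{anchor} and \eqref{chain},
\[
-Y^{(1)}\geqslant2+\tfrac{15}8\bar g,\qquad Y^{(2)}\geqslant2p-\tfrac98\bar g .
\]
Thus $\lambda\geqslant1+\frac{15}8\bar g$ and $\lambda^{-1}\geqslant1-\frac98\bar g>0$. Multiplying, and using $0<\bar g\leqslant1/4$, we obtain
\[
1\geqslant1+\bar g\big(\tfrac34-\tfrac{135}{64}\bar g\big)>1,
\]
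a contradiction.

Step III (the curve). We look for a solution of \eqref{e0}--\eqref{ew} of the form
\begin{gather*}
z_0=1-\tfrac34t,\qquad z_j=M+2t\ \ (j\geqslant1),\qquad\alpha_j=t^j\hat\alpha_j,\qquad\beta_j=t^j\hat\beta_j,\\
v_j=P_j+t\zeta\ \ (0\leqslant j\leqslant d),\qquad w_j=Q_j+t\tau_j,
\end{gather*}
with $\hat\alpha_1=1$ and $\zeta,\tau_j\in\R^2$. Put $e_j=D_j+t(\tau_j-\zeta)$ and $\hat\beta_{d+1}=\hat\alpha_{d+1}$. For $j\leqslant d$, the stress of $A_j$ is $\Delta_j=D_j$ and that of $B_j$ is $e_j$. The stress of $A_{d+1}$ is $\Delta_{d+1}=e_{d+1}$.

In \eqref{ev} we take the first component, and also the inner product with $N_j=(j,1)$. Note that $N_j^TD_j=0$ and $N_j^TD_{j+1}=1$. After cancelling powers of $t$, the system becomes
\begin{align*}
(1-\tfrac34t)\zeta&=\tfrac34P_0+\Delta_1,\\
-\hat\beta_je_j^{(1)}&=\hat\alpha_j+t\hat\alpha_{j+1}\Delta_{j+1}^{(1)}&&(1\leqslant j\leqslant d),\\
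(M+2t)\tau_j&=-2Q_j-t^{j-1}\hat\beta_je_j&&(1\leqslant j\leqslant d+1),\\
\hat\alpha_{j+1}N_j^T\Delta_{j+1}&=\hat\beta_jN_j^T(\zeta-\tau_j)&&(1\leqslant j\leqslant d).
\end{align*}
At $t=0$ it reads
\begin{gather*}
\zeta=(2,\tfrac14),\qquad\hat\beta_j=\hat\alpha_j,\qquad\hat\alpha_{j+1}=\hat\beta_jN_j^T(\zeta-\tau_j),\\
M\tau_1=-2Q_1-\hat\beta_1D_1,\qquad M\tau_j=-2Q_j\quad(j\geqslant2).
\end{gather*}
Order the unknowns as $\zeta$, then $\hat\beta_j,\tau_j,\hat\alpha_{j+1}$ for $j=1,\dots,d$, and finally $\tau_{d+1}$. In this order the system is triangular, and its Jacobian has a nonsingular diagonal. Its solution has $|\tau_j|\leqslant(2\bar Q+1)/M<1/8$. Hence $N_j^T(\zeta-\tau_j)>0$, and all $\hat\alpha_j,\hat\beta_j$ are positive. The implicit function theorem continues this solution smoothly to small $t$. This defines $x(t)$, with $x(0)=x^*$ and $a(t)>0$ for small $t>0$.

We check the stresses for small $t>0$. The bar $Z_0$ is within its limits because $\zeta^{(2)}>0$. For $j\geqslant1$ we have $|\varphi_j|\leqslant2t$, so \eqref{ew} gives
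\[
|w_j|\leqslant\frac{M|Q_j|+2t}{M+2t}\leqslant|Q_j|.
\]
The bars $A_1,\dots,A_d$ are exactly at their limits. Both components of $\tau_j-\zeta$ are negative, so $e_j\in[-2,j]^2$ and each $B_j$ is within its limits. The only violation is that of the lower limit of $A_{d+1}$ in the first load case. This proves (ii).

Finally, $T\leqslant2t+O(t^2)$, so $E=2(d+1)t+4nT\leqslant10nt$ for small $t$. By \eqref{weight},
\[
c^Ta(t)-V\leqslant-\tfrac34t+\tfrac12t+\tfrac18t=-\tfrac18t.\qedhere
\]
\end{proof}

\begin{Corollary}\label{sharp}
For the truss of Theorem \ref{example} the following hold.

{\rm (i)} At $x^*$, neither exponent in Corollary \ref{holder} can be increased, for the error bounds or for exact penalization.

{\rm (ii)} There is $c_0>0$ such that $V-V(\omega)\geqslant c_0\delta_d(\omega)$ for every profile with $\delta_d(\omega)$ small. In particular, $V-V_\varepsilon$ has the exact order $\varepsilon^{1/(d+2)}$.

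{\rm (iii)} The global minimizer $x^*$ is not S-stationary. If $d\geqslant1$, then MPVC-generalized quasinormality and the MPVC-Guignard condition both fail at $x^*$.
\end{Corollary}

\begin{proof}
(i) Along the curve, $r_1=O(t^{d+1})$ and $r_2=O(t^{d+2})$. The weight is at most $V-t/8$, so $\dist_\C(x(t))\geqslant t/(8\|c\|)$.

(ii) Choose $\kappa>0$ such that, for $t=\kappa\delta$ and small $\delta$, the bar $A_{d+1}$ has area at most $\delta^{d+1}$ and overstress at most $\delta$. Its compression limit is $1$. If $0<\delta<\delta_d(\omega)$, then $\omega(\delta^{d+1})>\delta$, so $x(t)$ is feasible for the relaxed problem. Hence $V-V(\omega)\geqslant\kappa\delta/8$. Let $\delta\uparrow\delta_d(\omega)$.

(iii) Put $y=x'(0)$. Then $\nabla f^Ty<0$ and $\nabla h_j^Ty=0$. We have $I_{0+}=\emptyset$, and $\nabla H_\nu^Ty\geqslant0$ on $I_{00}\cup I_{0-}$. Also $\nabla G_\nu^Ty\leqslant0$ on $I_{+0}\cup I_{00}$, except for one index $\nu_0\in I_{00}$, which belongs to $A_{d+1}$. Multiplying \eqref{stat} by $y$ shows that S-stationarity is impossible.

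If $d\geqslant1$, then $\nabla H_{\nu_0}^Ty=0$, so $y$ lies in the MPVC-linearized cone. Thus $-\nabla f$ is polar to the tangent cone but not to the linearized cone. Quasinormality fails because, by (i), the Lipschitzian error bound fails.
\end{proof}

\begin{Remark}\label{onemat}
The optimality of $1/(d+1)$ in the error bound does not depend on the special materials. For $d\geqslant1$, remove $A_{d+1}$ from the list of bars, and give all bars limits so large that they are inactive near $x^*$. Then $r_1(x(t))=O(t^{d+1})$. The stress vectors of $A_j$ and $B_j$ have determinant $tN_j^T(\zeta-\tau_j)$. So they remain linearly independent within distance $\kappa t$ of $x(t)$, for a small $\kappa\in(0,1)$. At a feasible point that close, \eqref{ev} for $j=d,\dots,1$ forces $\alpha_j=\beta_j=0$. But $\alpha_1=t$ at $x(t)$. Hence $\dist_\C(x(t))\geqslant\kappa t$. Changing the moduli only rescales areas and stresses, so one common material suffices here.
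\end{Remark}

\begin{Remark}
For $L=1$, the exponents $1/2$ and $1/3$ are optimal already for $d=1$. Take scalar displacements $v,w$ and a unit load at $w$. Take three bars with stresses $v$, $w-v$, $w$ and symmetric limits $1,1,2$. The points
\[
v=t,\qquad w=1+2t,\qquad a=\Big(t,\ \frac{t^2}{1+t},\ \frac{1-t^2}{1+2t}\Big)
\]
are in equilibrium, with $r_1\leqslant t^2$ and $r_2\leqslant t^3$. A feasible point within distance $t/3$ would have $w-v>1$. Then $a_2=0$ and so $a_1v=0$, which is impossible at that distance.
\end{Remark}

\begin{Remark}
For $d=0$, the point $x^*$ of Theorem \ref{example} also violates the Fritz John form of S-stationarity stated in \cite[Theorems 3.2 and 4.2]{KN}. By Corollary \ref{sharp}(iii), the multiplier of $f$ would have to be zero. Testing with the direction $(a^*,-U^*)$ then gives $\eta^G=0$. Nonsingularity of $K(a^*)$ gives $\mu=0$, and $\eta^H\geqslant0$ gives $\eta^H=0$. So those two statements need additional hypotheses. They are not used here.
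\end{Remark}

\section{Concluding Remarks}

For truss design, M-stationarity needs no constraint qualification, and S-stationarity holds for almost all stress limits. The Lipschitzian error bound is replaced by a H\"older bound whose worst-case exponent is determined by the number of mechanisms. The same number determines the worst-case error of each monotone relaxation. This error has order $\varepsilon^{1/(d+2)}$ for the $\varepsilon$-relaxation, and order $\theta\log(1/\theta)$ for the power law, whatever $d$ is.

Three questions remain open. The lower bound for $V-V_\varepsilon$ uses material data that vary from bar to bar, unlike Remark \ref{onemat}; we do not know the worst rate for one material with symmetric limits. Active upper bounds on the areas are not covered, since they obstruct Lemma \ref{scale}. Finally, Theorem \ref{relax} concerns optimal values, and a counterpart for stationary points of the relaxed problems would be useful.

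\end{document}
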